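# Lower Bounds for the Augmented Lagrangian Primal-Dual Semismooth Newton Method without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton method ALPDSN of Deng, Deng, Hu and Wen converges superlinearly under Slater's condition, partial smoothness, a local error bound and strict complementarity. We determine what remains when only the last assumption is removed, for a fixed penalty parameter and exact linear solves.

First, we construct a convex conic program with a unique primal-dual solution on which no sequence of shifts makes unit regularized Newton steps faster than linear. From a three-dimensional cone of starting points, the relative error after $k$ steps is at least $2^{-k-1}$. The same holds for a convex quadratic program, with a specified choice of generalized Jacobians at the kinks.

Second, for any parameters of ALPDSN, we give a convex quadratic program and an open set of starting points from which the method never passes its residual test. With safeguard exponent $\beta\in(1/2,1)$, its error decays like $\exp(-\Theta(k^{1-\beta}))$. For $\beta=1$ it decays like $k^{-\Theta(1)}$. A matching upper bound holds for every run whose tail satisfies the error bound.

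## 1. Introduction

This paper asks how fast regularized semismooth Newton steps can solve the convex composite problem
$$\min_x\ f(x)+h(Ax). \tag{1.1}$$
Here $f$ is convex and $C^2$ with a Lipschitz gradient, $h$ is proper, closed and convex, and $A$ is linear. Problem (1.1) is the two-block case of the model of Deng, Deng, Hu and Wen [2]. Their general model also takes this form once its blocks are stacked.

In [2], an augmented Lagrangian (AL) turns (1.1) into a monotone system $F(w)=0$, which is solved by
$$w^{k+1}=w^k-(J^k+\tau_kI)^{-1}F(w^k), \tag{1.2}$$
with $J^k$ a generalized Jacobian. The resulting method, ALPDSN, uses neither step sizes nor first-order steps. Its globalization lies entirely in the choice of the shift $\tau_k>0$. Superlinear convergence is proved under Slater's condition, partial smoothness, a local error bound and strict complementarity (SC). We ask whether SC can be removed, either for ALPDSN or with a better rule for $\tau_k$.

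### 1.1. Literature review

#### 1.1.1. Superlinear convergence

The classical theory assumes nonsingular generalized Jacobians [20]. Regularized steps for composite problems are developed in [21]. In [14] they are shown to converge superlinearly under an error bound and SC, and [2, 4] build on that analysis.

Recent methods for degenerate problems add a correction, which moves the iterate to a suitable face or manifold [3, 6, 7, 11]. Other methods solve a constrained or nonsmooth subproblem in place of a linear system [8, 17]. These results do not say whether a good choice of shifts would have been enough.

#### 1.1.2. Negative results

Newton-type methods can be attracted to solutions where the error bound fails [9]. The closest example to ours is [15, Example 5.9], where an unregularized generalized Newton iteration fails for a strongly metrically subregular, piecewise linear gradient. In [17], the Dennis–Moré condition is shown to be insufficient under an error bound. The rejection of good steps by a merit function is the Maratos effect [19]. We know of no earlier lower bound that holds under an error bound, with exact Jacobians, for all shift sequences at once.

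### 1.2. Contributions

Each of our examples has a unique primal-dual solution, a global error bound, and all the properties assumed in [2] except SC. Throughout, the penalty parameter is fixed and (1.2) is computed exactly.

(1) **A lower bound for every shift rule.** On a conic program in seven variables, from a three-dimensional cone of starting points, every sequence (1.2) has relative error at least $2^{-k-1}$. The shifts may be chosen with full knowledge of the problem. The bound also holds for a quadratic program, with a fixed selection of generalized Jacobians (Theorem 3.6).

(2) **Sublinear convergence of ALPDSN.** On a quadratic program with linearly independent constraints, ALPDSN never passes its residual test and converges sublinearly. This happens from an open set of starting points and for every choice of generalized Jacobians (Theorem 4.5).

(3) **A matching upper bound.** If the error bound holds along the tail of a run of ALPDSN, its residual decays at least at the rate in (2), up to the constant in the exponent (Theorem 4.2).

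### 1.3. Organization

Section 2 recalls the system and the method. Section 3 treats arbitrary shifts. Section 4 proves the two bounds for ALPDSN, and Section 5 concludes.

### 1.4. Notations

For a closed convex cone $\mathcal K$, we write $\delta_{\mathcal K}$, $\Pi_{\mathcal K}$, $\mathcal K^\circ$ and $\operatorname{ri}\mathcal K$ for its indicator, projection, polar and relative interior. The dual of a norm $N$ is $N^*$, and the conjugate of $h$ is $h^*$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit. A bar marks the result of one step (1.2). Symbols introduced in Section 3 are local to that section.

## 2. The nonlinear system and the method

### 2.1. The AL residual

Fix $\sigma>0$ and let $w=(x,z)$. Up to the sign of $z$, the AL function of [2] is
$$\Phi(w)=f(x)+\max_p\Big\{\langle p,Ax\rangle-h^*(p)-\tfrac1{2\sigma}\|p-z\|^2\Big\}. \tag{2.1}$$
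The maximizer is $p=\operatorname{prox}_{\sigma h^*}(z+\sigma Ax)$, and
$$F(w)=(F_x,F_z):=(\nabla_x\Phi,-\nabla_z\Phi)=\big(\nabla f(x)+A^\top p,\ (z-p)/\sigma\big). \tag{2.2}$$
The set $W^*=F^{-1}(0)$ consists of the primal-dual solutions. The generalized Jacobian $\hat\partial F(w)$ consists of the matrices
$$J=\begin{pmatrix}\nabla^2f(x)+\sigma A^\top DA&A^\top D\\-DA&(I-D)/\sigma\end{pmatrix},$$
where $D$ is in the Clarke Jacobian of $\operatorname{prox}_{\sigma h^*}$ at $z+\sigma Ax$.

The map $F$ is monotone and each $J$ is positive semidefinite. Let $L$ bound both the Lipschitz constant of $F$ and all $\|J\|$. Then $d=(J+\tau I)^{-1}F(w)$ satisfies
$$\|d\|\le\|F(w)\|/\tau,\qquad\|d-F(w)/\tau\|\le L\|F(w)\|/\tau^2. \tag{2.3}$$

### 2.2. The shifts of ALPDSN

The parameters are $\kappa>0$, $\gamma>1$, $\nu\in(0,1)$, $\beta\in(1/2,1]$ and an integer $\zeta\ge1$. At iteration $k$, ALPDSN tries the shifts $\tau=\kappa\gamma^i\|F(w^k)\|$ for $i=0,1,\dots$. It takes the first trial point $\bar w$ for which one of the following holds:
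$$\|F(\bar w)\|\le\nu\max_{\max(1,k-\zeta+1)\le j\le k}\|F(w^j)\|, \tag{2.4}$$
$$\tau\ge k^\beta. \tag{2.5}$$
We call a step *safeguarded* if the selected point violates (2.4). Put $H_k=\sum_{j=1}^kj^{-\beta}$. This sum has order $k^{1-\beta}$ for $\beta<1$ and order $\log k$ for $\beta=1$.

### 2.3. Admissible problems

**Definition 2.1.** Problem (1.1) is *admissible* if $f$ is a convex quadratic form, $h=\delta_{\mathcal K}$ for a closed convex cone $\mathcal K$ that is not a subspace, and

1. $Ax\in\operatorname{ri}\mathcal K$ for some $x$;
2. $h$ is $C^\infty$-partly smooth in the sense of [18], and $\Pi_{\mathcal K}$ is semismooth;
3. $W^*=\{0\}$.

For such a problem $F$ is continuous and positively homogeneous. Hence there is $\mu>0$ such that the error bound
$$\|F(w)\|\ge\mu\operatorname{dist}(w,W^*) \tag{2.6}$$
holds everywhere. SC would require the multiplier $0$ to lie in $\operatorname{ri}\mathcal K^\circ$, which is false. Thus SC is the only hypothesis of [2, Section 4.2] that fails.

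The residual of $(f/\sigma,A/\sigma,\mathcal K)$ with penalty $\sigma$ is $1/\sigma$ times the residual of $(f,A,\mathcal K)$ with penalty $1$. The same is true of the Jacobians. We therefore construct our examples for $\sigma=1$ and rescale them at the end.

## 3. A lower bound for arbitrary shifts

We build a monotone equation in $\mathbb R^3$ with a cone on which the Jacobians are singular and which no step can leave. We also show that this equation occurs inside an AL system.

### 3.1. A monotone equation in three dimensions

Write $\mathbb R^3=\mathbb R\times\mathbb C$ and fix $\omega=1/10$. For an integer $m\ge2$, let
$$P_m(\eta)=\max_j\operatorname{Re}(e^{-\mathrm i\pi j/m}\eta).$$
The unit ball of this norm is a regular $2m$-gon around the unit disc. Let $P_\infty(\eta)=|\eta|$. For $a>0$, define
$$N(v_0,\eta)=\max\{2|v_0|,P_m(\eta)\},\qquad S(v_0,\eta)=(0,\mathrm i\omega\eta),$$
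$$G=\big(aI+S+\partial\tfrac12N^2\big)^{-1}.$$
The map $G$ is single-valued, Lipschitz, monotone and positively homogeneous. For $u=(t,\xi)$ with $t>0$, put $R(u)=2|\xi|/t$. For $0<\theta\le1/2$, put
$$\Omega_\theta=\{u:\ t>0,\ \omega+\theta\le R(u)\le5/4\}.$$
Let $\delta=a+1/m$. All constants in $O(\cdot)$ in this section are absolute.

**Lemma 3.1.** There is $C_0\ge1$ such that, if $\delta\le\theta/C_0$, every $u\in\Omega_\theta$ satisfies
$$G(u)=r\,(\tfrac12,\eta),\qquad u=(aI+S)G(u)+r\,\big(2(1-\ell),\ \ell n\big), \tag{3.1}$$
with $r>0$, $0<\ell<1$, $P_m(\eta)=1$ and $n\in\partial P_m(\eta)$.

*Proof.* Scale $u$ so that $v=G(u)=(v_0,\eta)$ has $N(v)=1$. The subdifferential rule for a maximum gives
$$u=(aI+S)v+(2(1-\ell)\varsigma,\ \ell n),$$
with $\ell\in[0,1]$, $\varsigma\in\partial|v_0|$ and $n\in\partial P_m(\eta)$. Moreover, $2|v_0|=1$ if $\ell<1$, and $P_m(\eta)=1$ if $\ell>0$. In the latter case $|\eta|=1+O(\delta)$ and $n=\eta+O(\delta)$.

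If $\ell=0$, then $|t|\ge2$ and $|\xi|\le\omega+O(\delta)$. If $\ell=1$, then $|t|\le a/2$ and $|\xi|\ge1-O(\delta)$. For large $C_0$, both cases contradict $u\in\Omega_\theta$. Finally, $t>0$ gives $v_0=1/2$ and $\varsigma=1$. ∎

From now on $\delta\le\theta/C_0$. We call $u\in\Omega_\theta$ *regular* in each of the following cases:

- $m=\infty$;
- $\eta$ lies in the relative interior of an edge of the polygon;
- $\eta$ is a vertex and $n\in\operatorname{ri}\partial P_m(\eta)$.

By (3.1), the other points lie in finitely many planes. Hence regular points are dense in $\Omega_\theta$.

### 3.2. Realization as an AL system

Define the closed convex cone
$$\mathcal K=\big\{(y,\varrho,av)\in\mathbb R^3\times\mathbb R\times\mathbb R^3:\ N(v)+N^*(y-Sv)\le\sqrt{2/a}\,\varrho\big\}.$$
It is modeled on the convex representations of monotone operators due to Fitzpatrick [10] and Ghoussoub [12]. With $x=(x_1,x_2)\in\mathbb R^3\times\mathbb R^4$, consider
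$$\min\ \tfrac12\|x_2\|^2\quad\text{s.t.}\quad Ax:=\big((x_1,0)+x_2,\ 0\big)\in\mathcal K. \tag{3.2}$$
Write $z=(z_1,z_2)\in\mathbb R^4\times\mathbb R^3$. Let $\iota(u,q)$ denote the point $(x_1,x_2,z_1,z_2)=(u,-q,q,u)$.

**Lemma 3.2.** The following assertions hold.

(i) Problem (3.2) is admissible.

(ii) With $\pi(u)=(aG(u),-\sqrt{2a}\,N(G(u)))$, we have
$$F(\iota(u,q))=\iota\big(aG(u),\ q-\pi(u)\big). \tag{3.3}$$

(iii) If $u$ is regular, then $\Pi_{\mathcal K}$ is $C^1$ near $(u,0,u)$ and $G$ is $C^1$ near $u$. Nearby points have the form (3.1), with the same edge or vertex when $m<\infty$.

*Proof.* (i) The range of $A$ contains the interior point $(0,1,0)$ of $\mathcal K$.

In the coordinates $(v,y',\varrho)$, where $y'=y-Sv$, the cone is the epigraph of a multiple of $N(v)+N^*(y')$. For $m<\infty$ it is polyhedral, hence partly smooth [18]. For $m=\infty$, we have $N^*(t,\xi)=|t|/2+|\xi|$. Away from $0$, the norm $N$ is locally smooth or a maximum of two smooth functions with independent gradients. At $0$, every norm is partly smooth relative to $\{0\}$. So both norms are partly smooth, and separable sums and epigraphs inherit this property [13, 18]. The projection is Lipschitz and semialgebraic, hence semismooth [1].

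At a zero of $F$ we have $\nabla f(x)+A^\top z=0$, $Ax\in\mathcal K$, $z\in\mathcal K^\circ$ and $\langle z,Ax\rangle=0$. Multiplying the first equation by $x$ gives $x_2=0$, so $z_1=-x_2=0$. Then $(x_1,0,0)\in\mathcal K$ gives $x_1=0$. The last block of $\mathcal K$ takes all values, so $(0,0,z_2)\in\mathcal K^\circ$ gives $z_2=0$.

(ii) Since $S$ is skew, every point of $\mathcal K$ satisfies $\varrho^2\ge2aN(v)N^*(y-Sv)\ge2a\langle v,y\rangle$. Its squared distance to $(u,0,u)$ is
$$\|u\|^2+\|y+av-u\|^2+\big(\varrho^2-2a\langle v,y\rangle\big).$$
Take $v=G(u)$, $y=u-av$ and $\varrho=\sqrt{2a}\,N(v)$. Then $y-Sv\in\partial\frac12N^2(v)$, which means $N^*(y-Sv)=N(v)$ and $\langle v,y\rangle=N(v)^2$. This point therefore lies in $\mathcal K$ and makes the last two terms vanish. Hence
$$\Pi_{\mathcal K^\circ}(u,0,u)=\big(\pi(u),\ u-aG(u)\big). \tag{3.4}$$
At $\iota(u,q)$ we have $z+Ax=(u,0,u)$. Substituting (3.4) into (2.2) gives (3.3).

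(iii) Let $r=1$, so that $v=(\frac12,\eta)$ and $y'=(2(1-\ell),\ell n)$. In the coordinates $(v,y',\varrho)$, the normal vector (3.4) is the linear form
$$a\big(\langle y',dv\rangle+\langle v,dy'\rangle-\sqrt{2/a}\,d\varrho\big).$$
Regularity and $0<\ell<1$ give $y'\in\operatorname{ri}\partial N(v)$ and $v\in\operatorname{ri}\partial N^*(y')$. Thus (3.4) lies in the relative interior of the normal cone.

For $m<\infty$, it follows that $\Pi_{\mathcal K}$ is locally linear, with values in the relative interior of one face. For $m=\infty$, the cone is locally given by two smooth convex inequalities with independent gradients and positive multipliers. The implicit function theorem, applied to the optimality conditions of the projection, shows that $\Pi_{\mathcal K}$ is $C^1$ and that both inequalities stay active. The claims on $G$ follow from (3.4). ∎

### 3.3. An invariant cone

We first describe all possible steps. Let
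$$\mathcal D=\big\{(s,b):\ 0\le b\le\tfrac54s\le1,\quad\omega^2b(1-b)\le s(\tfrac54s-b)\big\}.$$

**Lemma 3.3.** Let $u$ be regular with $r=1$, let $\tau>0$, and let $d=(G'(u)+\tau I)^{-1}G(u)$. There are $e\in\mathbb C$ with $|e|=1$ and $(s,b)\in\mathcal D$ with $s>0$ such that
$$u=\big(2(1-\ell),(\ell+\mathrm i\omega)e\big)+O(\delta),\qquad d=\big(s/2,(s+\mathrm i\omega b)e\big)+O(\delta s).$$

*Proof.* Suppose that $\eta$ is a vertex, and put $g=(\frac12,\eta)$. By (3.1), $\langle g,u\rangle=r(1+a\|g\|^2)$ at $u$ and at nearby points. Thus $G'(u)=gg^\top/(1+a\|g\|^2)$. The claim holds with $e=\eta/|\eta|$, $s=1/(\tau+5/4)$ and $b=0$.

In the other cases take $e=n$. Then $\eta=(1+\mathrm i\epsilon)e$ with real $\epsilon=O(\delta)$. Define $V:\mathbb R^2\to\mathbb R^3$ by
$$V\alpha=(\alpha_1/2,(\alpha_1+\mathrm i\alpha_2)e),\qquad\text{so that}\quad V^\top V=\operatorname{diag}(5/4,1).$$
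Differentiating the first equation of (3.1) gives $dG=V\alpha$ with $\alpha_1=dr$. We have $dn=0$ on an edge and $dn=\mathrm i\alpha_2e$ for the disc. Differentiating the second equation and applying $V^\top$ gives
$$V^\top du=B\alpha,\qquad B=\begin{pmatrix}1+5a/4&-\omega\\\omega&a+c\end{pmatrix},$$
where $c=0$ on an edge and $c=\ell$ for the disc. Hence $G'(u)=VB^{-1}V^\top$ and
$$d=V(V^\top V+\tau B)^{-1}B\,(1,\epsilon)^\top.$$
Setting $a=\epsilon=0$ in this formula gives $V(s,\omega b)^\top$, where
$$s=\frac{1+\tau c+\tau\omega^2}{\Delta},\qquad b=\frac5{4\Delta},\qquad\Delta=(\tfrac54+\tau)(1+\tau c)+\tau^2\omega^2.$$
These numbers satisfy
$$\tfrac54s-b=\tau(c+\omega^2)b,\qquad1-\tfrac54s=\tau(s-\omega^2b),\qquad1-b=\tau(s+cb).$$
The first identity gives $b\le\frac54s$, so $s\ge\omega^2b$. The second then gives $\frac54s\le1$ and $s\ge1/(\tau+5/4)$. The first and third give
$$s(\tfrac54s-b)-\omega^2b(1-b)=\tau bc\,(s-\omega^2b)\ge0.$$
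Thus $(s,b)\in\mathcal D$. For all $a\ge0$, the determinant of $V^\top V+\tau B$ is at least $\omega^2(1+\tau)^2$. Its inverse is therefore $O(1/(1+\tau))=O(s)$, and restoring $a$ and $\epsilon$ changes $d$ by $O(\delta s)$. ∎

The next lemma treats the leading terms. It is the main inequality of the construction.

**Lemma 3.4.** Let $0\le\ell<1$, and suppose that $u=(2(1-\ell),\ell+\mathrm i\omega)$ has $R(u)\le5/4$. For $(s,b)\in\mathcal D$, let $\bar u=u-(s/2,s+\mathrm i\omega b)$. Then $\bar t\ge0.55\,t$. If $s>0$, then $\omega<R(\bar u)<5/4$.

*Proof.* We have $\ell\le5/9$ and $s\le4/5$. With $X=\ell+s/4$, this gives $\bar t=2(1-X)\ge0.55\,t$.

Let $s>0$. For the upper bound, note that
$$|\bar\xi|-\tfrac54(1-X)\le\sqrt{(\ell-s)^2+\omega^2}-\tfrac54(1-\ell-s/4).$$
The right side is convex in $s$ and nonpositive at $s=0$. It is negative at $s=4/5$, because $\omega<\frac34(\frac45-\ell)$. So it is negative on $(0,4/5]$.

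For the lower bound, put $D=s-\ell$ and $Z=b-X$. We must show that
$$Q:=|\bar\xi|^2-\omega^2(1-X)^2=D^2-\omega^2Z\,(2-b-X)$$
is positive. This is clear if $Z<0$.

Let $Z\ge0$, so that $b\ge X>0$. Put $Y=\frac54s-b=D-Z\ge0$. If $D=0$, then $Y=0$ and $b=X\in(0,1)$, contradicting $\omega^2b(1-b)\le sY$. Hence $D>0$ and $\rho:=Z/D\in[0,1]$. Since $s\ge D$,
$$b/s=\tfrac54-Y/s\ge\tfrac54-Y/D=\tfrac14+\rho.$$
Therefore $\omega^2(1-b)\le Y/(\frac14+\rho)$. Using $2-b-X=2(1-b)+Z$, we obtain
$$Q\ge D^2\Big(1-\frac{2\rho(1-\rho)}{1/4+\rho}-\omega^2\Big)\ge D^2\big(\tfrac15-\omega^2\big)>0.$$
The middle inequality holds because $10\rho^2-6\rho+1>0$. ∎

**Lemma 3.5.** There is $\theta\in(0,1/2]$ with the following property. If $\delta\le\theta/C_0$, $u\in\Omega_\theta$ is regular and $\tau>0$, then $\bar u=u-(G'(u)+\tau I)^{-1}G(u)$ lies in $\Omega_\theta$, and $\bar t\ge t/2$.

*Proof.* Otherwise there are counterexamples $u_j,\bar u_j$ with $\theta_j\to0$ and $\delta_j\to0$. Apply Lemma 3.3, after scaling so that $r=1$ and rotating the complex coordinate so that $e=1$. Pass to a subsequence on which $\ell_j\to\ell$ and $(s_j,b_j)\to(s,b)\in\mathcal D$. Then $u_j$ and $\bar u_j$ converge to points $u$ and $\bar u$ as in Lemma 3.4.

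That lemma gives $\bar t_j\ge t_j/2$ for large $j$. If $s>0$, it also gives $\bar u_j\in\Omega_{\theta_j}$ for large $j$, a contradiction.

So $s=0$. The definition of $\mathcal D$ now gives $b_j=O(s_j^2)$. Hence $u_j-\bar u_j=s_j((\frac12,1)+o(1))$, and
$$\log\frac{R(\bar u_j)}{R(u_j)}=s_j(\phi(\ell)+o(1)),\qquad\phi(\ell)=\frac1{4(1-\ell)}-\frac{\ell}{\ell^2+\omega^2}.$$
If $R(\bar u_j)<\omega+\theta_j\le R(u_j)$ infinitely often, then $R(u)=\omega$. This means $\ell=0$, and $\phi(0)>0$ is a contradiction. If $R(\bar u_j)>5/4\ge R(u_j)$ infinitely often, then $R(u)=5/4$. This means $1/2\le\ell\le5/9$, where $\phi<0$, again a contradiction. ∎

### 3.4. No superlinear convergence

**Theorem 3.6.** For every $\sigma>0$ there are two admissible problems with $x,z\in\mathbb R^7$, and a three-dimensional cone $\Gamma$ of nonzero starting points, with the following property. For every $w^0\in\Gamma$ and every sequence of shifts $\tau_k>0$, the iterates (1.2) satisfy
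$$\operatorname{dist}(w^k,W^*)\ge2^{-k-1}\operatorname{dist}(w^0,W^*)\qquad\text{for all }k.$$

(i) In the first problem, $\hat\partial F(w^k)$ is a singleton at every iterate.

(ii) The second problem is a convex quadratic program. For it, the bound holds with $J^k=J(w^k)$, for a fixed selection $J(w)\in\hat\partial F(w)$.

*Proof.* By Section 2.3 we may take $\sigma=1$. Fix $\theta$ from Lemma 3.5. Use (3.2) with $\delta\le\theta/C_0$, taking $m=\infty$ for (i) and $m<\infty$ for (ii). Let $\Gamma=\{\iota(u,0):u\in\Omega_\theta\}$.

Let $w=\iota(u,q)$ with $u\in\Omega_\theta$ regular. By Lemma 3.2(iii), $\hat\partial F(w)=\{F'(w)\}$. By (3.3), $F'(w)$ preserves the range of $\iota$, and so does $(F'(w)+\tau I)^{-1}$. Hence $\bar w=\iota(\bar u,\bar q)$ with
$$\bar u=u-\big(G'(u)+(\tau/a)I\big)^{-1}G(u).$$
Lemma 3.5 gives $\bar u\in\Omega_\theta$ and $\bar t\ge t/2$.

Now let $u\in\Omega_\theta$ be irregular, so that $m<\infty$. The map $\Pi_{\mathcal K^\circ}$ has finitely many pieces. We can therefore choose regular $u_j\to u$ such that its derivative at $(u_j,0,u_j)$ is a constant matrix $D$. Use this $D$ to define $J(\iota(u,q))$. The step from $\iota(u,q)$ is then the limit of the steps from $\iota(u_j,q)$, so the same two conclusions hold.

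By induction, $\|w^k\|\ge\sqrt2\,t_k\ge\sqrt2\,2^{-k}t_0$. Since $|\xi_0|\le\frac58t_0$, we also have $\|w^0\|\le2\sqrt2\,t_0$. ∎

The cone $\Gamma$ contains points arbitrarily close to the solution. By (2.6), the residuals obey the same bound up to a constant factor.

## 4. The convergence rate of ALPDSN

### 4.1. An upper bound

The analysis in [2] treats $I-\alpha F$ as an averaged map for small $\alpha>0$. This property can fail. For $f=0$, $h=\delta_{\{0\}}$ and $A=\sigma=1$, we have $F(x,z)=(x+z,-x)$, and $I-\alpha F$ increases the norm of $(0,1)$. We therefore argue directly. The monotonicity estimate below is of the kind used for the continuous flow in [5].

Assume $W^*\ne\emptyset$. This set is convex, and $\Phi$ has a constant value $\Phi^*$ on it. Define
$$\mathcal V(w)=\tfrac12\operatorname{dist}^2(w,W^*)+\tfrac\sigma2(\Phi(w)-\Phi^*),\qquad L_1=1+\sigma L/2.$$

**Lemma 4.1.** Let $\bar w$ be a step from $w$ with shift $\tau$.

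(i) $\|F(\bar w)\|^2\le(1+3L^2/\tau^2)\|F(w)\|^2$.

(ii) $\frac14\operatorname{dist}^2(w,W^*)\le\mathcal V(w)\le\frac{L_1}2\operatorname{dist}^2(w,W^*)$.

(iii) There are $c_0,\tau_*>0$, depending only on $\sigma,L,\mu$, such that $\mathcal V(\bar w)\le(1-c_0/\tau)\mathcal V(w)$ whenever $w$ satisfies (2.6) and $\tau\ge\tau_*$.

*Proof.* (i) Put $d=w-\bar w$ and $\Delta=F(w)-F(\bar w)$. Then $\langle\Delta,d\rangle\ge0$ and $F(w)=\tau d+Jd$. Hence $\langle\Delta,F(w)\rangle\ge-L^2\|d\|^2$. Expand $\|F(w)-\Delta\|^2$ and use (2.3).

(ii) The gradient of $\mathcal V$ is $L_1$-Lipschitz, and both $\mathcal V$ and its gradient vanish on $W^*$. This gives the upper bound. Let $w^*$ be the projection of $w$ onto $W^*$. The point $x^*$ minimizes $f+\langle z^*,A\,\cdot\rangle$. Taking $p=z^*$ in (2.1) therefore gives $\Phi(w)-\Phi^*\ge-\|z-z^*\|^2/(2\sigma)$, which proves the lower bound.

(iii) We have $Ax+F_z\in\partial h^*(p)$ and $Ax^*\in\partial h^*(z^*)$. Monotonicity of $\nabla f$ and $\partial h^*$ yields
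$$\langle F_x,x-x^*\rangle\ge\langle p-z^*,A(x-x^*)\rangle\ge-\langle p-z^*,F_z\rangle.$$
Adding $\langle F_z,z-z^*\rangle$ gives $\langle F,w-w^*\rangle\ge\sigma\|F_z\|^2$. Since $\nabla\mathcal V=w-w^*+\frac\sigma2(F_x,-F_z)$, we obtain $\langle\nabla\mathcal V,F\rangle\ge\frac\sigma2\|F\|^2$. By (2.3) and (2.6),
$$\mathcal V(\bar w)\le\mathcal V(w)-\Big(\frac\sigma{2\tau}-\frac{L_1(L/\mu+1/2)}{\tau^2}\Big)\|F(w)\|^2.$$
The claim follows from (ii) and (2.6). ∎

**Theorem 4.2.** Suppose that $W^*\neq\emptyset$ and that the iterates of ALPDSN satisfy (2.6) for all large $k$. Then there are $C,c>0$ such that $\|F(w^k)\|\le Ce^{-cH_k}$ for all $k$.

*Proof.* Since $\beta>1/2$, the product $\prod_k(1+3L^2k^{-2\beta})$ converges. By Lemma 4.1(i) and (2.4), the residuals are bounded. For large $k$, the first trial shift is therefore below $k^\beta$, and a safeguarded step has $k^\beta\le\tau_k\le\gamma k^\beta$.

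Choose $K$ large. Suppose that $K\le j\le k$ and that steps $j,\dots,k-1$ are safeguarded. Lemma 4.1(i) gives the first bound below, and parts (ii) and (iii) give the second:
$$\|F(w^k)\|\le\min\big\{\nu^{-1/4},\ C_1e^{-c_1(H_k-H_j)}\big\}\|F(w^j)\|.$$
Here $C_1,c_1>0$ do not depend on $j$ or $k$. Put $E_k=e^{cH_k}\|F(w^k)\|$. Take a geometric mean of the two bounds, with a small weight on the second. For all small $c>0$, this gives $E_k\le\nu^{-1/2}E_j$.

If step $k$ satisfies (2.4) and $c$ is small, then
$$E_{k+1}\le\nu e^{c\zeta}\max_{j\le k}E_j\le\nu^{1/2}\max_{j\le k}E_j.$$
Every index after $K$ ends a possibly empty run of safeguarded steps. That run begins at $K$ or just after a step satisfying (2.4). By induction, $E_k\le\nu^{-1/2}\max_{j\le K}E_j$ for all $k$. ∎

**Remark 4.3.** By Lemma 4.1, a constant shift $\tau\ge\tau_*$ gives linear convergence on every admissible problem. Thus Theorem 3.6 is sharp up to the base of the exponential.

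### 4.2. A quadratic program that blocks the residual test

The example has a slowly rotating mode and light variables $y_j$, each pushed back and forth between two walls. These are soft versions of the play operator of hysteresis [16]. At every moment some $y_j$ touches neither wall, so the Jacobian does not see it. A short step barely changes the residual. A long step moves a wall far past that $y_j$ and increases the residual.

Fix $\nu\in(0,1)$ and let
$$B=\begin{pmatrix}1&-1&1\\-1&1&0\\-1&0&0\end{pmatrix}.$$
This matrix is monotone, with characteristic polynomial $\lambda(\lambda-1)^2-1$. It has a real eigenvalue $\lambda_0\in(1.7,1.8)$ and a nonreal eigenvalue $\lambda$ with $\operatorname{Re}\lambda\in(0.1,0.15)$. Let $\chi_0$ and $\chi$ be corresponding left eigenvectors, viewed as linear forms in $X=(x_1,x_2,z_0)$.

The invariant plane $\ker\chi_0$ does not contain $e_3$, because $e_3,Be_3,B^2e_3$ are independent. Hence $(x_1,x_2)$ are coordinates on this plane. For any integer $M\ge1$, there are therefore linear forms $c_j=c_j(x_1,x_2)$ such that
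$$c_j=\operatorname{Re}\big(e^{2\pi\mathrm ij/M}\chi(X)\big)\quad\text{on }\ker\chi_0,\qquad j=1,\dots,M.$$

Define $\chi_*\in\mathbb C$ by $\operatorname{Re}\chi_*=1$ and $\operatorname{Re}(\lambda\chi_*)=0$. Put
$$\Psi(\theta,\eta)=\operatorname{Re}\frac{\chi_*e^{-\lambda\theta}}{1+\eta\lambda},\qquad\psi(\theta)=\Psi(\theta,0).$$
The damped oscillation $\psi$ has a strict local maximum $\psi(0)=1$. If $-\theta_1$ is its last zero before $0$, then $\psi\le1$ on $[-\theta_1,\infty)$. A direct calculation gives $\Psi(0,\eta)=1-|\eta\lambda|^2/|1+\eta\lambda|^2$.

We choose the constants in the following order.

1. Take $\eta_0>0$ with $(1+\eta_0\|B\|)^{-1}>\sqrt\nu$.
2. Take $\delta\in(0,1/4]$ with $\Psi(0,\eta)\le1-4\delta$ for all $\eta\ge\eta_0$. Set $\alpha=1+\delta$.
3. Take $\theta_0>0$ so small that $\psi$ is strictly decreasing on $[0,2\theta_0]$ and
$$\alpha\psi(\theta)>1,\qquad\Psi(\theta,\eta)\le1-3\delta\qquad(0\le\theta\le2\theta_0,\ \eta\ge\eta_0). \tag{4.1}$$
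This is possible uniformly in $\eta$ because $|1+\eta\lambda|\ge1$.
4. Take $M\ge2\pi/(\theta_0|\operatorname{Im}\lambda|)$.

For small $\varepsilon>0$, consider the following problem in $x_1,x_2\in\mathbb R$ and $y,s^-,s^+\in\mathbb R^M$:
$$\begin{aligned}\min\ \ &\tfrac12\varepsilon^3(x_1-x_2)^2+\tfrac12\|s^-\|^2+\tfrac12\|s^+\|^2\\\text{s.t.}\ \ &\varepsilon^3x_1=0,\\&\varepsilon^2c_j-y_j-s_j^-\le0,\quad y_j-\alpha\varepsilon^2c_j-s_j^+\le0,\quad j=1,\dots,M.\end{aligned} \tag{4.2}$$
Its only minimizer is $0$. The constraint gradients are independent, so the only multiplier $(z_0,z^-,z^+)$ is $0$. The inequalities are strictly feasible and the cone is polyhedral. Hence (4.2) is admissible.

Write $(y,s,z^\pm)=\varepsilon^2(Y,S,Z^\pm)$ and $E=Z-S$. Put
$$P_j^-=(c_j-Y_j+E_j^-)_+,\qquad P_j^+=(Y_j-\alpha c_j+E_j^+)_+.$$
For $\sigma=1$, the components of (2.2) are
$$\begin{aligned}F_X&=\varepsilon^3\Big(BX+\varepsilon^3x_1e_1+\varepsilon\sum_j(P_j^--\alpha P_j^+)\nabla c_j\Big),\\F_y&=\varepsilon^2(P^+-P^-),\qquad F_s=\varepsilon^2(S-P),\qquad F_{z^\pm}=\varepsilon^2(Z^\pm-P^\pm).\end{aligned} \tag{4.3}$$

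Call $w$ *blocked* if $\|F(\bar w)\|>\sqrt\nu\,\|F(w)\|$ for every $J\in\hat\partial F(w)$ and every $\tau>0$. Let
$$\mathcal B=\{w:\ |\chi_0(X)|\le|\chi(X)|,\ \|(Y,S,Z)\|_\infty\le3|\chi(X)|\}.$$
Let $\mathcal G$ be the interior of the set of blocked $w\in\mathcal B$ with $\|F(w)\|\le\varepsilon\|w\|$. Both sets are cones. Finally, let $\varphi_t$ be the flow of $\varepsilon^3\dot w=-F(w)$.

**Lemma 4.4.** There is $T>0$ such that, for all sufficiently small $\varepsilon$, we have $\varphi_t(\mathcal B\setminus\{0\})\subset\mathcal G$ for all $t\in[T,3T]$.

*Proof.* Consider a trajectory on $[0,3T]$ that starts in $\mathcal B$ with $|\chi(X(0))|=1$. Constants in $O(\cdot)$ may depend on $T$ and $\nu$, but not on $\varepsilon$ or on the trajectory.

*Step 1: the slow variables.* By monotonicity, $\|w\|$ does not increase, so $X=O(1)$. By (4.3),
$$E(t)=e^{-t/\varepsilon^3}E(0),\qquad\varepsilon^3\dot Y=g:=P^--P^+.$$
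Thus $Y_j$ increases only when $Y_j<c_j+E_j^-$, and decreases only when $Y_j>\alpha c_j-E_j^+$. It follows that $Y$ and $P$ are $O(1)$. Consequently,
$$\dot X=O(1),\qquad X(t)=e^{-tB}X(0)+O(\varepsilon). \tag{4.4}$$

*Step 2: the fast variables.* When $g_j\ne0$, at least one of $P_j^\pm$ is positive. Differentiating $g_j$ therefore gives, almost everywhere,
$$\tfrac{d}{dt}|g_j|\le-\varepsilon^{-3}|g_j|+O\big(1+\varepsilon^{-3}e^{-t/\varepsilon^3}\big).$$
So $g=O(\varepsilon^3)$ and $\dot P=O(1)$ for $t\ge1$. The equations for $S$ and $Z$ then give $S-P=O(\varepsilon^3)$ and $Z-P=O(\varepsilon^3)$ for $t\ge2$. For these $t$, the bound on $g$ and the definition of $P$ imply
$$|Y_j|\le\alpha|c_j|+O(\varepsilon^3),\qquad P_j^\pm\le2\alpha|c_j|+O(\varepsilon^3). \tag{4.5}$$

*Step 3: a variable between its walls.* Fix $t\in[T,3T]$ and rescale the trajectory so that $|\chi(X(t))|=1$. We write $o(1)$ for terms that become uniformly small when $T$ is taken large and then $\varepsilon$ small.

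By the choice of $M$, there are $j$ and $\theta\in[\theta_0,2\theta_0]$ such that
$$e^{2\pi\mathrm ij/M}\chi(X(t))=c_*\chi_*e^{-\lambda\theta},\qquad c_*\ge1/|\chi_*|.$$
Put $t_*=t-\theta$. Since $\lambda_0>\operatorname{Re}\lambda$, (4.4) gives
$$\chi_0(X(t'))=o(1),\qquad c_j(t')=c_*\psi(t'-t_*)+o(1)\qquad\text{for }t'\in[t_*-\theta_1,t].$$
By (4.5), $Y_j(t_*-\theta_1)=o(1)$. Since $Y_j$ increases only below $c_j+E_j^-$, we have $Y_j\le c_*+o(1)$ on this whole interval.

By (4.1), $P_j^+=0$ on $[t_*,t]$, so $Y_j$ does not decrease there. Also $P_j^-(t_*)=g_j(t_*)=o(1)$, so $Y_j(t_*)\ge c_*-o(1)$.

Collecting these facts and using $2\alpha\le5/2$, we have at time $t$
$$\begin{gathered}e^{2\pi\mathrm ij/M}\chi(X)=c_*\chi_*e^{-\lambda\theta}+o(1),\qquad\chi_0(X)=o(1),\qquad E=o(1),\\Y_j=c_*+o(1),\qquad\|(Y,S,Z)\|_\infty\le\tfrac52+o(1),\\\|F(w)\|=\varepsilon^3(\|BX\|+o(1)).\end{gathered} \tag{4.6}$$
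By continuity, (4.6) also holds on a neighborhood of $w(t)$. It implies $w\in\mathcal B$ and $\|F(w)\|\le\varepsilon\|w\|$. It remains to show that it implies that $w$ is blocked.

*Step 4: the trial points.* Every $J\in\hat\partial F(w)$ satisfies $Jw=F(w)$, so $\bar w+\tau^{-1}J\bar w=w$. The vector $J\bar w$ is given by (4.3) at $\bar w$, with $P_l^\pm$ replaced by
$$D_l^-(\bar c_l-\bar Y_l+\bar E_l^-),\qquad D_l^+(\bar Y_l-\alpha\bar c_l+\bar E_l^+),\qquad D_l^\pm\in[0,1].$$
Monotonicity gives $\|\bar w\|\le\|w\|$, so $\bar X=O(1)$. Next, $\bar E=E/(1+\tau^{-1})=o(1)$. Each $\bar Y_l$ is a convex combination of $Y_l$, $\bar c_l+\bar E_l^-$ and $\alpha\bar c_l-\bar E_l^+$, so $\bar Y=O(1)$.

With $\eta=\varepsilon^3/\tau$, it follows that $\bar X+\eta(B\bar X+O(\varepsilon))=X$. The matrices $\eta(I+\eta B)^{-1}$ are bounded uniformly in $\eta$, because $B$ is monotone and invertible. Hence
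$$\bar X=(I+\eta B)^{-1}X+O(\varepsilon),$$
uniformly in $J$ and $\tau$.

If $\eta\le\eta_0$, the component $F_X$ alone gives
$$\|F(\bar w)\|\ge\varepsilon^3\Big(\frac{\|BX\|}{1+\eta_0\|B\|}-o(1)\Big)>\sqrt\nu\,\|F(w)\|.$$

Now let $\eta\ge\eta_0$. At $w$, the arguments of $P_j^-$ and $P_j^+$ are $c_*(\psi(\theta)-1)+o(1)$ and $c_*(1-\alpha\psi(\theta))+o(1)$. Both are negative, so $D_j^\pm=0$ and $\bar Y_j=Y_j=c_*+o(1)$. On the other hand, (4.1) gives
$$\bar c_j=c_*\Psi(\theta,\eta)+o(1)\le(1-3\delta)c_*+o(1).$$
At $\bar w$ we therefore have $P_j^-=0$ and $P_j^+\ge2\delta c_*-o(1)$. Thus $\|F(\bar w)\|\ge\varepsilon^2\delta c_*>\|F(w)\|$. ∎

### 4.3. Sublinear convergence

**Theorem 4.5.** Let $\sigma>0$, $\nu\in(0,1)$ and $c>0$. There are an admissible quadratic program with linearly independent constraints and a nonempty open cone $\Gamma$ with the following property. For all $\kappa,\gamma,\beta,\zeta$ as in Section 2.2, there is $R_0$ such that every run of ALPDSN with $w^0\in\Gamma$ and $\|w^0\|>R_0$ satisfies:

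(i) no trial point passes (2.4) at any iteration $k\ge1$;

(ii) $w^k$ converges to the solution $0$, and $\|w^k\|\ge e^{-cH_k}\|w^0\|$ for all $k\geq1$.

This holds for every choice of $J^k\in\hat\partial F(w^k)$.

*Proof.* Take (4.2), rescaled for $\sigma$. Choose $T$ and $\varepsilon$ as in Lemma 4.4, with $\varepsilon\le\sigma\min\{c,1\}/4$. The rescaling does not affect which points are blocked. The cone $\Gamma=\varphi_T(\operatorname{int}\mathcal B)$ is open, because $\varphi_T$ is a homeomorphism.

We first claim that, for large $\bar\tau$, steps with shifts at least $\bar\tau$ that start in $\Gamma$ never leave $\mathcal G$. By (2.3), each such step is a consistent first-order discretization of the flow, with time increment $\varepsilon^3/(\sigma\tau_k)$. By Gronwall's inequality, the error over an elapsed time of at most $2T$ is $O(1/\bar\tau)$ times the norm of the initial point. The set
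$$\{\varphi_t(w):\ w\in\mathcal B,\ \|w\|=1,\ T\le t\le3T\}$$
is a compact subset of the open cone $\mathcal G$. So the iterates stay in $\mathcal G$ up to elapsed time $2T$. Every later iterate has a predecessor between $T$ and $2T$ earlier, which lies in $\mathcal G\subset\mathcal B$ by induction. Comparison with the flow from that predecessor proves the claim.

Enlarge $\bar\tau$ so that $\bar\tau\ge\max\{1,2L\}$ and $(1-L/\bar\tau)^\zeta\ge\sqrt\nu$. By (2.3),
$$\|F(w^{k+1})\|\ge(1-L/\tau_k)\|F(w^k)\|. \tag{4.7}$$
Suppose that $k\ge1$ and that $\tau_j\ge\bar\tau$ for all $j<k$. Then $w^k$ is blocked. By (4.7), $\|F(w^k)\|$ is at least $\sqrt\nu$ times the maximum in (2.4). So every trial point violates (2.4), and $\tau_k\ge k^\beta$.

Let $K=\lceil\bar\tau^{1/\beta}\rceil$. By (2.6), we can choose $R_0$ so that $\kappa2^{-K}\|F(w^0)\|\ge\bar\tau$. Since $\tau_k\ge\kappa\|F(w^k)\|$, induction with (4.7) gives $\tau_k\ge\bar\tau$ for $k\le K$. For $k>K$, the previous paragraph gives $\tau_k\ge k^\beta\ge\bar\tau$ by induction. This proves (i).

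On $\mathcal G$, the rescaled residual satisfies $\|F(w)\|\le\varepsilon\|w\|/\sigma$. By (2.3),
$$\|w^{k+1}\|\ge\Big(1-\frac{\varepsilon}{\sigma\tau_k}\Big)\|w^k\|\ge e^{-c/(2\tau_k)}\|w^k\|.$$
Since $\sum_{j<k}1/\tau_j\le1+H_{k-1}\le2H_k$, the lower bound in (ii) follows. Convergence follows from Theorem 4.2. ∎

**Remark 4.6.** The starting points are taken far from the solution because (2.5) imposes little in the first iterations. The iterates still enter every neighborhood of the solution. The theorem therefore refutes the local result of [2] with SC omitted, which assumes only that some iterate is close enough.

## 5. Conclusions

Strict complementarity cannot be removed from the local theory of ALPDSN, even for a quadratic program with a unique primal-dual solution. Under the error bound alone, the worst-case rate of the method is $\exp(-\Theta(k^{1-\beta}))$ for $\beta<1$ and $k^{-\Theta(1)}$ for $\beta=1$. A different shift rule can restore linear convergence, but no shift rule can guarantee more. A general superlinear method needs a further device, such as the corrections in [3, 6, 7, 11].

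Theorem 3.6 concerns unit steps, scalar shifts and a fixed penalty, and it makes no claim about generic starting points. Theorem 4.5 concerns the test (2.4) and does not cover the relaxed tests of [3, 4]. We do not know whether the base $1/2$ in Theorem 3.6 can be replaced by any number below $1$, or whether linear programs admit such examples.

## References

[1] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program., 117 (2009).

[2] Z. Deng, K. Deng, J. Hu, and Z. Wen, *An augmented Lagrangian primal-dual semismooth Newton method for multi-block composite optimization*, arXiv:2312.01273.

[3] Z. Deng, J. Hu, K. Deng, and Z. Wen, *An efficient primal dual semismooth Newton method for semidefinite programming*, arXiv:2504.14333.

[4] Z. Deng, T. Wei, J. Ma, and Z. Wen, *SSNCVX: A primal-dual semismooth Newton method for convex composite optimization problem*, arXiv:2509.11995.

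[5] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, *The proximal augmented Lagrangian method for nonsmooth composite optimization*, IEEE Trans. Automat. Control, 64 (2019).

[6] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551.

[7] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814.

[8] A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov, *Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions*, Comput. Optim. Appl., 63 (2016).

[9] A. Fischer, A. F. Izmailov, and M. V. Solodov, *Local attractors of Newton-type methods for constrained equations and complementarity problems with nonisolated solutions*, J. Optim. Theory Appl., 180 (2019).

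[10] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988).

[11] Y. Ge, P. Chen, and R. Jiang, *Semismooth Newton methods for convex-linear minimax optimization with residual-scaled dual face correction*, arXiv:2612.08853.

[12] N. Ghoussoub, *Self-dual Partial Differential Systems and Their Variational Principles*, Springer, 2009.

[13] W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004).

[14] J. Hu, T. Tian, S. Pan, and Z. Wen, *On the local convergence of the semismooth Newton method for composite optimization*, arXiv:2211.01127.

[15] P. D. Khanh, B. Mordukhovich, and V. T. Phat, *A generalized Newton method for subgradient systems*, arXiv:2009.10551.

[16] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*, Springer, 1989.

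[17] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, arXiv:2602.10470.

[18] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002).

[19] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, PhD thesis, University of London, 1978.

[20] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993).

[21] X. Xiao, Y. Li, Z. Wen, and L. Zhang, *A regularized semi-smooth Newton method with projection steps for composite convex programs*, J. Sci. Comput., 76 (2018).
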